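\documentclass{article}
\usepackage{times}
\usepackage[letterpaper,textwidth=5.5in,textheight=9in,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,xspace}
\usepackage[colorlinks=true]{hyperref}
\setlist[itemize]{leftmargin=*,itemsep=1pt,topsep=2pt}
\setlist[enumerate]{leftmargin=*,itemsep=1pt,topsep=2pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eas}{\texttt{EaS}\xspace}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
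\newcommand{\takeaway}[1]{\par\smallskip\noindent\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}{\textbf{Takeaway.}~#1}}\par\smallskip}

\title{On Training Wide Expand-and-Sparsify Layers:\\ A Sharp Threshold on Random Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expand-and-sparsify (\eas) layer keeps the $k$ largest of $m$ pre-activations. Backpropagation treats the set of winners as fixed, although training changes that set and each change makes the output jump. We determine when this training rule works for one layer of polynomial width in the kernel scaling. We assume a symmetric Gaussian initialization, the squared loss, inputs uniform on the sphere in dimension $d\to\infty$, and a fixed active fraction $s=k/m<1/2$ outside a countable set. For both value-passing and binary codes we prove that (i)~training is governed by a kernel whose Taylor coefficients first turn negative at a finite degree $\ell$, which is at least $(\frac12-o(1))\ln(1/s)$ as $s\to0$; (ii)~for noisy Gaussian labels and a polynomial sample size $n\geq d^{1.1}$, there is a sharp threshold at $n=\alpha_*d^\ell/\ell!$, with $\alpha_*$ explicit: below it gradient descent brings the training loss under any fixed level, and above it the loss rises past any fixed level, however small the step size; and (iii)~one-pass SGD learns the components of degree below $\ell$ of an arbitrary target and amplifies the error in degree $\ell$ exponentially. With a tenth of the units active and equal learning rates, $\ell=4$.
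\end{abstract}

\section{Introduction}

An \eas representation applies a matrix $\bM\in\R^{m\times d}$ to its input and zeroes all but the $k$ largest coordinates. Its theory was developed for a random $\bM$ that never moves \cite{dt,sinha}. Asghari, Ram and Sinha \cite{ars} trained $\bM$ by gradient methods. They found that a layer with $k\leq 0.1m$ is competitive with a dense one, and that its code can be binarized at little cost in accuracy. Their guarantee still assumes a random $\bM$ and a binary code, and they list the learned and value-passing cases as not covered.

The missing case has a specific difficulty. A top-$k$ layer is discontinuous in $\bM$: when one unit replaces another among the winners, the output jumps. The backward pass ignores these swaps. In a wide layer each jump is small, but there are many, and together they move the output as much as the part that the backward pass does see. So nothing guarantees that a small step lowers the loss.

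\paragraph{The question.} \emph{When does gradient descent through a top-$k$ operator fit the data, and how does the answer depend on the sparsity?}

\paragraph{Approach.} We analyze the exact top-$k$ operator at finite width, with the two backward rules of \cite{ars}. We first count the units that cross the selection boundary. This gives a kernel, together with a nonlinear term through which each training point acts on itself. An anti-concentration inequality removes that term on random data, and random matrix theory then locates the threshold.

\paragraph{Findings} (for wide layers in the kernel scaling, $s<1/2$ outside a countable set, and $d\to\infty$).
\begin{itemize}
\item \textbf{The swaps make the tangent kernel indefinite.} Its first negative Taylor coefficient sits at a finite degree $\ell\geq 3$, which tends to infinity as the layer gets sparser (Sections~\ref{sec:kernel} and~\ref{sec:coef}).
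\item \textbf{There is a critical sample size.} Take $n\geq d^{1.1}$ uniform inputs, with $n$ polynomial in $d$, and noisy Gaussian labels. Gradient descent fits them to any fixed accuracy if $n$ is below $\alpha_*d^\ell/\ell!$. Above this size its loss exceeds any fixed bound. Neither a smaller step nor a wider layer moves the threshold (Section~\ref{sec:threshold}).
\item \textbf{The same degree limits generalization.} On uniform inputs, one-pass SGD learns any target up to degree $\ell-1$, with either code. In degree $\ell$ it moves away from the target (Section~\ref{sec:online}).
\end{itemize}

\paragraph{Scope.} Our widths are polynomial in $d$, but far above those used in \cite{ars}, and each unit moves little. We work over bounded training time, so we do not say what happens after the loss has blown up. Related work is in Appendix~\ref{app:related}, and the proofs follow it.

\section{Problem and Setup}
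\label{sec:setup}

\paragraph{The model.} Let $\theta_1,\dots,\theta_m$ be the rows of $\bM$. For a unit vector $x\in\R^d$, let $I_j(x)=1$ if $\theta_j\cdot x$ is among the $k$ largest pre-activations, and $I_j(x)=0$ otherwise. Ties are broken arbitrarily, with exactly $k$ winners. The output is
\[
f(x)=\frac1{\sqrt m}\sum_{j=1}^m w_j\,\psi(\theta_j\cdot x)\,I_j(x).
\]
The \emph{value-passing} code has $\psi(z)=z$, and the \emph{binary} code has $\psi(z)=1$.

\paragraph{Parameterization.} We fix $s\in(0,1)$ and take $m$ and $k$ even with $|k-sm|\leq2$. Let $\bar\Phi$ be the standard normal tail function. Define $t$ by $\bar\Phi(t)=s$, and let $\phi=\phi(t)$ be the normal density at $t$. We write
\[
\psi(z)=\psi_0+\nu(z-t),
\]
so that $(\psi_0,\nu)$ is $(t,1)$ for the value-passing code and $(1,0)$ for the binary one. The number $\psi_0$ is the size of the jump at the selection boundary.

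\paragraph{Initialization.} For $j\leq m/2$ we draw $\theta_j\sim\mathcal N(0,I_d)$ independently and set $\theta_{j+m/2}=\theta_j$, $w_j=1$ and $w_{j+m/2}=-1$. The initial output is then zero almost surely. Superscripts denote steps, and parameters without one are initial values.

\paragraph{Training.} Given inputs $x_1,\dots,x_n$, a step with coefficients $u^\tau\in\R^n$ is
\begin{equation}\label{eq:update}
\begin{aligned}
\theta_j^{\tau+1}&=\theta_j^\tau+\frac{w_j^\tau}{\sqrt m}\sum_i u_i^\tau I_j^\tau(x_i)\,x_i,\\
w_j^{\tau+1}&=w_j^\tau+\frac{\gamma}{\sqrt m}\sum_i u_i^\tau I_j^\tau(x_i)\,\psi(\theta_j^\tau\cdot x_i).
\end{aligned}
\end{equation}
For the value-passing code this is ordinary backpropagation. For the binary code it is the straight-through estimator of \cite{ars}. The constant $\gamma\geq0$ is the ratio of the two learning rates, and $\gamma=0$ trains only $\bM$.

\emph{Gradient descent} with step size $\eta$ uses $u^\tau=\eta r^\tau$, where $r_i^\tau=y_i-f^\tau(x_i)$. Its training loss is $\Lcal^\tau=\|r^\tau\|^2/n$. \emph{One-pass SGD} visits each point once and keeps only the coordinate of $\eta r^\tau$ that belongs to the current point.

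\paragraph{Notation.} We put $\rho_{il}=x_i\cdot x_l$. The spherical harmonics of degree $q$ form a space of dimension $N_q\sim d^q/q!$, and $P_q$ is the corresponding Gegenbauer polynomial with $P_q(1)=1$. The $H_p$ are the monic Hermite polynomials for the standard normal law. ``With high probability'' means with probability tending to one as $d\to\infty$.

\section{Main Results}

\subsection{Units that enter and leave the top $k$ add a term to the kernel}
\label{sec:kernel}

Let $\sigma(z)=\psi(z)\one[z>t]$, and let $Z,Z'$ be standard normals with correlation $\rho$. Define
\begin{equation}\label{eq:K}
\begin{gathered}
K(\rho)=K_0(\rho)+\psi_0\,\rho\,J(\rho),\qquad
J(\rho)=\phi\,\bar\Phi\Big(t\sqrt{\tfrac{1-\rho}{1+\rho}}\Big),\\
K_0(\rho)=\gamma\,\E[\sigma(Z)\sigma(Z')]+\nu\rho\Pr[Z>t,\,Z'>t].
\end{gathered}
\end{equation}
Here $K_0$ is the kernel we would get if the winners never changed, and $\psi_0\rho J$ is the effect of the swaps. Let $\bK=(K(\rho_{il}))_{i,l}$. For a sequence of steps, put
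\[
U^\tau=\sum_{a<\tau}u^a,\qquad R_i^\tau=\sum_{a<\tau}|u_i^a|.
\]
Finally, for $v\in\R^n$ and $b>0$, let
\[
\pi_i(v,b)=\Pr_{\theta\sim\mathcal N(0,I_d)}\Big[\,\Big|\sum_{l\neq i}\rho_{il}v_l\one[\theta\cdot x_l>t]\Big|\leq b\ \Big|\ \theta\cdot x_i=t\Big].
\]

\begin{theorem}\label{th:kernel}
Fix $s\in(0,1)$, $\gamma\geq0$ and an affine $\psi$. There is a constant $C_0$ with the following property. Let $A\geq C_0$ and $m\geq A^{C_0}$. Let $x_1,\dots,x_n$ be unit vectors with $n\leq A$ and $1-\rho_{il}^2\geq A^{-2}$ for $i\neq l$. With probability at least $1-1/A$ over the initialization, for all $i$, all $\tau$ and all coefficients with $\sum_{a<\tau}\|u^a\|_1\leq A$,
\begin{equation}\label{eq:lin}
\big|f^\tau(x_i)-(\bK U^\tau)_i\big|\leq\frac1A+|\psi_0|\sum_{a<\tau}|u_i^a|\;\pi_i\big(U^\tau-U^a,\,4R_i^\tau+1\big).
\end{equation}
\end{theorem}

The bound is uniform in the coefficients, so they may depend on the network and the number of steps is unrestricted. At a point that has not yet been trained on, the sum in \eqref{eq:lin} is zero. At a training point it accounts for feedback: the point pushes a unit only while that unit is one of its winners, so the push can switch itself off. This matters only if the other points move the unit by a comparable amount or less, and $\pi_i$ is the probability of that event.

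\takeaway{The swaps do not vanish with width. They add $\psi_0\rho J(\rho)$ to the kernel.}

\subsection{The kernel has a negative coefficient, and sparsity postpones it}
\label{sec:coef}

Put $B_1=s$ and $B_p=\phi H_{p-2}(t)$ for $p\geq2$, and let $F_p=\psi_0B_{p+1}+\nu B_p$. These are Hermite coefficients of the backward and the forward pass, respectively.

\begin{proposition}\label{pr:coef}
Let $s<1/2$ and $\gamma\geq0$, and take either code. Then $K(\rho)=\sum_pc_p\rho^p$ for $|\rho|<1$, where
\begin{equation}\label{eq:cp}
c_0=\gamma(\E\sigma(Z))^2,\qquad c_p=\frac{F_p(\gamma F_p+pB_p)}{p!}\quad(p\geq1).
\end{equation}
Define $\ell=\min\{p\geq1:c_p\leq0\}$ and $\kappa=K(1)-\sum_{p\leq\ell}c_p$.
\begin{enumerate}[label=(\alph*)]
\item Some $c_p$ is negative, so $\ell$ is finite. For all but countably many $s$ we have $c_\ell<0$.
\item $\ell\geq2+t^2/4$. For the binary code with $\gamma=0$, $\ell\sim\frac12\ln(1/s)$ as $s\to0$.
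\item $\kappa>|c_\ell|$.
\end{enumerate}
\end{proposition}

We call $s<1/2$ \emph{regular} if $c_\ell<0$. Since $t^2\sim2\ln(1/s)$, part (b) gives $\ell\geq(\frac12-o(1))\ln(1/s)$ for both codes and every $\gamma$.

\begin{remark}
Two boundary cases can be read from \eqref{eq:K}. For the binary code with $s=1/2$ and $\gamma=0$, we get $K(\rho)=\phi\rho/2$. Under the conditions of Theorem~\ref{th:kernel}, the predictions at unseen points are then those of a linear function, up to $1/A$. Every sparser code has $c_2>0$. This is consistent with the advantage of sparse over dense binary codes observed in \cite{ars}. Second, the choice $\psi(z)=z-t$ removes the jump. Then $K=K_0$ is positive semidefinite and the sum in \eqref{eq:lin} disappears.
\end{remark}

\takeaway{Training pushes in the right direction in all degrees below $\ell$ and, at a regular level, in the wrong direction in degree $\ell$.}

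\subsection{Gradient descent fits samples below a critical size and blows up above it}
\label{sec:threshold}

\begin{assumption}\label{as:data}
Fix an integer $q_0\geq2$ and numbers $\sigma_0>0$ and $\beta_1,\dots,\beta_{q_0}\geq0$ with $\sigma_0^2+\sum_q\beta_q=1$. Let $d\to\infty$ with $d^{1.1}\leq n\leq d^{q_0}$. The inputs are independent and uniform on the unit sphere. The label $y_i$ is $f^*(x_i)$ plus independent $\mathcal N(0,\sigma_0^2)$ noise, where $f^*$ is an independent centered Gaussian random polynomial with covariance $\sum_q\beta_qP_q(x\cdot x')$.
\end{assumption}

The initial loss then tends to $1$. The case $\sigma_0=1$ is that of purely random labels. Let $\mu_\alpha$ be the Marchenko--Pastur law with mean $1$ and ratio $\alpha$; its support ends at $(1+\sqrt\alpha)^2$. By Proposition~\ref{pr:coef}(c), at a regular level the constant
\[
\alpha_*=\Big(\sqrt{\kappa/|c_\ell|}-1\Big)^2
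\]
is positive. The following is our main result.

\begin{theorem}\label{th:main}
Take either code, any $\gamma\geq0$ and a regular $s$. Suppose that Assumption~\ref{as:data} holds and that $n/N_\ell\to\alpha\in[0,\infty]$. There is a constant $C_1=C_1(s,\gamma,q_0)$ such that gradient descent with any width $m\geq d^{C_1}$ and any step size $0<\eta\leq1/(C_1n)$ behaves as follows.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha<\alpha_*$, then $\lambda_*=\kappa+c_\ell(1+\sqrt\alpha)^2$ is positive. For every fixed $T$, with high probability,
\[
\Lcal^\tau\leq e^{-2\lambda_*\eta\tau}+o(1)\qquad\text{for all }\tau\leq T/\eta.
\]
\item If $\alpha>\alpha_*$, then for every $L_0$ there is a fixed $T$ such that, with high probability, $\Lcal^\tau>L_0$ for some $\tau\leq T/\eta$.
\item If $0<\alpha<\infty$ and $\sigma_0=1$, then for every fixed $T$, in probability,
\[
\Lcal^{\lfloor T/\eta\rfloor}\longrightarrow\int e^{-2T(\kappa+c_\ell\lambda)}\,\mu_\alpha(d\lambda).
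\]
\end{enumerate}
\end{theorem}

The threshold comes from a competition. The degrees above $\ell$ act on the sample like a ridge of size $\kappa$. Degree $\ell$ subtracts a sample covariance matrix whose norm grows with $n$. At $\alpha_*$ the two are equal. Table~\ref{tab} gives some values.

\begin{table}[h]
\centering\small
\caption{The critical sample size is $\alpha_*d^\ell/\ell!$. Entries are evaluated from \eqref{eq:K} and \eqref{eq:cp} and rounded. In these rows both codes have the same $\ell$.}
\label{tab}
\begin{tabular}{ccccc}
\toprule
active fraction $s$ & $\gamma$ & $\ell$ & $\alpha_*$, binary & $\alpha_*$, value-passing\\
\midrule
$10\%$ & $1$ & $4$ & $18$ & $44$\\
$10\%$ & $0$ & $4$ & $1.1$ & $6.0$\\
$3\%$ & $0$ & $5$ & $4.8$ & $9.8$\\
$0.1\%$ & $0$ & $7$ & $10$ & $15$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The required width does not depend on $\eta$, so the blow-up in (b) is not a discretization effect. It is caused by learning the expansion. With $\bM$ frozen the problem is least squares, and small steps never increase the loss.
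\end{remark}

\takeaway{On random data, a wide top-$k$ layer trains stably on up to $\alpha_*d^\ell/\ell!$ points. Extra width does not raise this limit; sufficient sparsity does.}

\section{The same degree limits what one-pass SGD learns}
\label{sec:online}

We now turn to unseen inputs and allow an arbitrary target. Write $f^*_p$, $f^*_{<p}$ and $f^*_{>p}$ for the projections of $f^*$ onto the harmonics of degree $p$, below $p$ and above $p$.

\begin{theorem}\label{th:online}
Take either code, $\gamma\geq0$ and $s<1/2$, and fix $2\leq p\leq\ell$ and $T>0$. Let the inputs be independent and uniform on the sphere. Let $y_i$ be $f^*(x_i)$ plus independent centered noise of variance at most $1$, where $\|f^*\|_{L^2}\leq1$. Run one-pass SGD on $n=\lfloor TN_p/\eta\rfloor$ points, with $1/d\leq\eta=o(1)$. There is a constant $C_2=C_2(s,\gamma)$ such that, if $m\geq d^{C_2}$, then at a fresh uniform point $x$,
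\[
f^n(x)-\Big(f^*_{<p}(x)+(1-e^{-c_pT})f^*_p(x)\Big)\longrightarrow0\quad\text{in probability as }d\to\infty.
\]
\end{theorem}

The predictor in parentheses has excess risk $\|f^*_{>p}\|^2+e^{-2c_pT}\|f_p^*\|^2$. For $p<\ell$ the second term decays, so slightly more than $d^p$ samples suffice to learn degree $p$. This is the sample size that rotation-invariant kernel methods need \cite{gmmm}, and it is the same for both codes. For $p=\ell$ and regular $s$, the second term grows exponentially in $T$ whenever $f^*_\ell\neq0$.

\takeaway{In this regime, binarizing the code does not change the sample exponent in the degrees that both codes learn. In degree $\ell$, more data makes the predictor worse.}

\section{Concluding Remarks}

Backpropagation through top-$k$ is not a descent method, even with arbitrarily small steps. For a wide layer on random data it nevertheless succeeds up to a sharp sample size, whose exponent grows at least logarithmically in $m/k$. Sparsity is usually treated as a cost to be tolerated. Here it is also what aligns the backward pass with the true motion of the output.

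\paragraph{Limitations.}
\emph{Width.} We have not optimized $C_0$, and we make no claim at $m=O(d)$ or in feature-learning scalings. \emph{Optimizer.} We use the backward rules of \cite{ars}, but not its Adam updates, row normalization or constant readout initialization. \emph{Time.} Theorem~\ref{th:main}(a) reaches any fixed accuracy, not exact interpolation, and part (b) does not exclude a later recovery. \emph{Data.} Theorem~\ref{th:kernel} allows general separated inputs, but the threshold is proved only under Assumption~\ref{as:data}.

\appendix

\section{Related work}
\label{app:related}

\paragraph{Expand-and-sparsify and top-$k$ layers.} The guarantees in \cite{dt,sinha,ars} concern an expansion that is sampled and then frozen. It is well known that backpropagation ignores the change of a top-$k$ selection, and corrected gradients have been proposed \cite{gong}. We study the uncorrected rule.

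\paragraph{Surrogate gradients.} The straight-through estimator \cite{bengio} was analyzed by Yin et al.\ \cite{yin}, who showed in a Gaussian model that some surrogates give descent directions and others are unstable. Two papers are closest to ours. Eilers et al.\ \cite{eilers} introduced a tangent kernel that pairs the true derivative with the surrogate. They prove that it governs training for smooth activations, and they compute its limit for the sign function. Our $K$ is that construction applied to the fixed-threshold activation $\sigma$. The preprint \cite{thr} describes dense low-bit training through a kernel for threshold crossings. It gives two data sets with the same loss function on which training has opposite outcomes.

The form of the kernel and the possibility of failure are therefore not ours. We add the treatment of a moving top-$k$ boundary at which both passes jump, the sign pattern of the kernel as a function of the sparsity, and the sharp threshold on random data.

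\paragraph{Kernel regime and random matrices.} The scaling, and the observation that few units change state, come from \cite{jacot,du}. The symmetric initialization is used in \cite{cob}. The decomposition of a kernel matrix into low degrees, a Marchenko--Pastur part and a ridge is due to \cite{gmmm,mis,luyau}.

\section{Counting the swaps}

\noindent\textbf{Proof of Theorem~\ref{th:kernel}.}
We write $\Ot(X)$ for a quantity bounded by $(A\log m)^CX$. By enlarging $C$, each use of Markov's or Chebyshev's inequality below holds for all $i,l$ together with probability at least $1-A^{-2}$. All events concern the initialization only. Put
\[
z_{ij}^\tau=\theta_j^\tau\cdot x_i,\qquad I_{ij}^\tau=I_j^\tau(x_i),\qquad \xi_{ij}=\sqrt m(z_{ij}-t),\qquad\omega_{ij}=\one[z_{ij}>t].
\]
Write the $k$-th largest of the $z_{ij}^\tau$, $j\leq m$, as $t+\zeta_i^\tau/\sqrt m$.

\emph{Step 1: few units can change state.} We may assume that $|z_{ij}|\leq\log m$ and, by Hoeffding's inequality, that $|\zeta_i^0|\leq A$. Induction on \eqref{eq:update} gives
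\[
\|\theta_j^\tau-\theta_j\|\leq2A/\sqrt m,\qquad w_j^\tau-w_j=\Ot(m^{-1/2}).
\]
Order statistics are $1$-Lipschitz in the maximum norm, so $|\zeta_i^\tau|\leq3A$. Call unit $j$ \emph{critical for $i$} if $|\xi_{ij}|\leq12A$. If it is not, then $I_{ij}^\tau=\omega_{ij}$ at all times. For $i\neq l$ the density of $(z_{ij},z_{lj})$ is at most $A$. By Markov's inequality, $\Ot(\sqrt m)$ units are critical for some point, and $\Ot(1)$ units are critical for two or more.

\emph{Step 2: the part seen by the backward pass.} The paired initialization gives $\sum_jw_j\psi(z_{ij})\omega_{ij}=0$. Hence
\[
\sqrt mf^\tau(x_i)=\sum_j(w_j^\tau-w_j)\psi(z_{ij}^\tau)I_{ij}^\tau+\nu\sum_jw_j(z_{ij}^\tau-z_{ij})I_{ij}^\tau+\sum_jw_j\psi(z_{ij})(I_{ij}^\tau-\omega_{ij}).
\]
Units that are critical for some point contribute $\Ot(1)$ to the first two sums. For every other unit, up to $\Ot(1/m)$,
\[
w_j^\tau-w_j=\frac\gamma{\sqrt m}\sum_lU_l^\tau\sigma(z_{lj}),\qquad z_{ij}^\tau-z_{ij}=\frac{w_j}{\sqrt m}\sum_lU_l^\tau\rho_{il}\omega_{lj}.
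\]
The averages over $j$ of $\sigma(z_{ij})\sigma(z_{lj})$ and of $\omega_{ij}\omega_{lj}$ are within $\Ot(m^{-1/2})$ of their means. Only units critical for $i$ appear in the third sum, and they have $\psi(z_{ij})=\psi_0+\Ot(m^{-1/2})$. Therefore
\begin{equation}\label{eq:split}
f^\tau(x_i)=\sum_lK_0(\rho_{il})U_l^\tau+\psi_0\,\frac{X_+^\tau-X_-^\tau}2+\Ot(m^{-1/2}),
\end{equation}
where $X_w^\tau=\frac2{\sqrt m}\sum_{j:\,w_j=w}(I_{ij}^\tau-\omega_{ij})$ for $w=\pm1$.

\emph{Step 3: a comparison principle.} Fix $i$ and drop it from $\xi$, $\zeta$ and $I$. Put $\omega_j=(\omega_{lj})_{l\neq i}$ and $R=R_i^\tau$. Let $\E_i$ be the expectation over $\omega=(\one[\theta\cdot x_l>t])_{l\neq i}$ given $\theta\cdot x_i=t$. Let $\mathcal G$ be the class of linear combinations of indicators of halfspaces in $\omega$ whose coefficients have absolute sum at most $9A$. Let $\epsilon=\Ot(m^{-1/8})$ dominate the error in Lemma~\ref{le:count} and all terms $\Ot(m^{-1/2})$.

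Call a unit \emph{simple} if it is critical for $i$ and for no other point. Suppose that $g_1,g_2\in\mathcal G$ and that
\begin{equation}\label{eq:sand}
\one[\xi_j+g_1(\omega_j)>0]\leq I_j^a\leq\one[\xi_j+g_2(\omega_j)>0]
\end{equation}
for all simple units with $w_j=w$. Units not critical for $i$ satisfy \eqref{eq:sand} automatically, and only $\Ot(1)$ units remain. So Lemma~\ref{le:count} gives
\begin{equation}\label{eq:comp}
\phi\,\E_ig_1-2\epsilon\leq X_w^a\leq\phi\,\E_ig_2+2\epsilon.
\end{equation}

\emph{Step 4: the boundary moves by at most about $R$.} Put
\[
V^a(\omega)=\sum_{l\neq i}\rho_{il}U_l^a\omega_l,\qquad D_j^a=\sum_{a'<a}u_i^{a'}I_j^{a'}.
\]
For $a\leq\tau$ we have $|D_j^a|\leq R$. For a simple unit, \eqref{eq:update} gives
\begin{equation}\label{eq:pos}
\big|\sqrt m(z_{ij}^a-t)-\xi_j-w_jV^a(\omega_j)-w_jD_j^a\big|\leq\epsilon.
\end{equation}
So \eqref{eq:sand} holds with $g_{1,2}=wV^a-\zeta^a\mp(R+2\epsilon)$. Adding \eqref{eq:comp} for the two signs yields
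\[
|X_+^a+X_-^a+2\phi\zeta^a|\leq2\phi R+O(\epsilon).
\]
At $a=0$ the same holds with $R$ replaced by $0$. There are always exactly $k$ winners, so $X_+^a+X_-^a$ does not depend on $a$. Hence $|\zeta^a-\zeta^0|\leq R+O(\epsilon)$. With $Y_j^a=\xi_j+w_jV^a(\omega_j)-\zeta^0$, it follows that for simple units
\begin{equation}\label{eq:far}
|Y_j^a|>2R+\tfrac12\quad\Longrightarrow\quad I_j^a=\one[Y_j^a>0].
\end{equation}

\emph{Step 5: the action of $x_i$ on itself.} Let $\mathsf H$ be the Heaviside function with $\mathsf H(0)=\frac12$. Define the following functions of $\omega$:
\begin{gather*}
\widehat D_w=\sum_{a<\tau}u_i^a\,\mathsf H\big(w(V^a-V^\tau)\big),\qquad
\mathcal E=\sum_{a<\tau}|u_i^a|\,\one\big[|V^a-V^\tau|\leq4R+1\big],\\
h_w=wV^\tau+w\widehat D_w-\zeta^\tau.
\end{gather*}
We claim that \eqref{eq:sand} holds at time $\tau$ with $g_{1,2}=h_w\mp(\mathcal E+2\epsilon)$. Both functions belong to $\mathcal G$.

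If $|Y_j^\tau|>2R+\frac12$, then $\xi_j+h_w(\omega_j)$ has the sign of $Y_j^\tau$, and \eqref{eq:far} proves the claim. Otherwise, take any $a$ with $|V^a-V^\tau|>4R+1$ at $\omega_j$. Then $|Y_j^a|>2R+\frac12$, and $Y_j^a$ has the sign of $w(V^a-V^\tau)$. By \eqref{eq:far}, $I_j^a=\mathsf H(w(V^a-V^\tau))$. Hence $|D_j^\tau-\widehat D_w(\omega_j)|\leq\mathcal E(\omega_j)$, and \eqref{eq:pos} proves the claim.

Each $\widehat D_w$ depends on the whole trajectory, but $\widehat D_++\widehat D_-=U_i^\tau$ identically. Subtracting \eqref{eq:comp} for the two signs gives
\[
\Big|\frac{X_+^\tau-X_-^\tau}2-\phi\,\E_iV^\tau-\frac\phi2U_i^\tau\Big|\leq\phi\,\E_i\mathcal E+O(\epsilon).
\]
Now $\phi\,\E_i\omega_l=J(\rho_{il})$ and $\phi/2=J(1)$, while $\E_i\mathcal E$ is the sum in \eqref{eq:lin}. Insert this into \eqref{eq:split} and take $C_0$ large. \qed

\begin{lemma}\label{le:count}
With probability at least $1-2A^{-2}$, for all $i$ and all $g\in\mathcal G$,
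\[
\mathsf N(g):=\frac2{\sqrt m}\sum_{j\leq m/2}\Big(\one[\xi_j+g(\omega_j)>0]-\one[\xi_j>0]\Big)=\phi\,\E_ig+\Ot(m^{-1/8}).
\]
\end{lemma}

\begin{proof}
Let $b=m^{-1/8}$ and $\chi(z)=\min(1,\max(0,z/b))$. Define $\mathsf N_\chi$ like $\mathsf N$, with $\chi$ in place of the step, and allow coefficient sums up to $10A$. Only the $\Ot(\sqrt m)$ units critical for $i$ contribute to it.

We use symmetrization, contraction for the $1/b$-Lipschitz function $\chi$, the invariance of Rademacher averages under convex hulls, and the bound for a class of VC dimension at most $n$ \cite[Section~3]{bbl}. They give
\[
\E\sup_g|\mathsf N_\chi(g)-\E\mathsf N_\chi(g)|\leq\frac{CA}{b\sqrt m}\sqrt{n\,\Ot(\sqrt m)}=\Ot(m^{-1/8}).
\]
The laws of $\omega$ given $\theta\cdot x_i=t+h$ and given $\theta\cdot x_i=t$ are within $nA|h|$ in total variation. Also $\int(\chi(\xi+g)-\chi(\xi))\,d\xi=g$ for every number $g$. Hence $\E\mathsf N_\chi(g)=\phi\,\E_ig+\Ot(m^{-1/2})$. Finally,
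\[
\mathsf N_\chi(g)-\frac2{\sqrt m}\#\{j\leq m/2:0<\xi_j<b\}\leq\mathsf N(g)\leq\mathsf N_\chi(g+b),
\]
and the subtracted term has mean $O(b)$. Markov's inequality finishes the proof.
\end{proof}

\section{The coefficients of the kernel}

\noindent\textbf{Proof of Proposition~\ref{pr:coef}.}
Gaussian integration by parts gives $B_p=\E[\one[Z>t]H_{p-1}(Z)]$ and $F_p=\E[\sigma(Z)H_p(Z)]$ for $p\geq1$. By Mehler's formula,
\[
\Pr[Z>t,Z'>t]=\sum_{q\geq0}\frac{B_{q+1}^2}{q!}\rho^q,\qquad
J(\rho)=\phi\Pr[Z'>t\mid Z=t]=\sum_{q\geq0}\frac{B_{q+1}B_{q+2}}{q!}\rho^q,
\]
and $\E[\sigma(Z)\sigma(Z')]=(\E\sigma(Z))^2+\sum_{p\geq1}F_p^2\rho^p/p!$. These series converge in the open unit disc. They give \eqref{eq:cp} and show that $K_0$ has nonnegative coefficients.

(a) For real $r\uparrow1$, the derivative of $\Pr[Z>t,Z'>t]$ at $\rho=r$ is the joint density at $(t,t)$, which is $O((1-r)^{-1/2})$. Since $F_p^2\leq C(B_{p+1}^2+B_p^2)$, we get $K_0'(r)=O((1-r)^{-1/2})$. Throughout the disc,
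\[
J'(\rho)=\frac{t\phi}{\sqrt{2\pi}}\;\frac{\exp\big(-\frac{t^2}2\frac{1-\rho}{1+\rho}\big)}{(1+\rho)^{3/2}(1-\rho)^{1/2}},
\]
so $K'(r)=O((1-r)^{-1/2})$ too.

Suppose that all $c_p\geq0$. Then $|K'(\rho)|\leq K'(|\rho|)$ for complex $\rho$, and the same holds for $K_0$. As $\psi_0>0$, this gives $(\rho J)'=O((1-|\rho|)^{-1/2})$. Integrating along radii shows that $\rho J$ is bounded, and hence $J'=O((1-|\rho|)^{-1/2})$ near the unit circle. Now choose $\rho$ with $\frac{1-\rho}{1+\rho}=1+\mathrm iy$ and let $y\to\infty$. Then $|1+\rho|\asymp y^{-1}$ and $1-|\rho|\asymp y^{-2}$. The formula gives $|J'|\asymp y^{3/2}$, whereas the bound gives $O(y)$. This is a contradiction.

Finally, $c_1>0$, and for $p\geq2$ the ratio $c_p/\phi^2$ is a nonzero polynomial in $t$. So only countably many $s$ make some $c_p$, $p\geq1$, vanish.

(b) The zeros of $H_1,\dots,H_{p-1}$ are at most $2\sqrt{p-2}$, by Gershgorin's theorem for their Jacobi matrices. If $t$ exceeds this number, then $B_p,B_{p+1}>0$ and so $c_p>0$. Hence $t\leq2\sqrt{\ell-2}$. For the binary code with $\gamma=0$ we have $c_p=B_pB_{p+1}/(p-1)!$. By interlacing, $\ell-1$ is then the first $p$ for which the largest zero of $H_p$ is at least $t$. That zero is asymptotic to $2\sqrt p$, and $t^2\sim2\ln(1/s)$.

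(c) For $p\geq1$, removing the terms of degree at most $p$ from $\rho J(\rho)$ and evaluating at $\rho=1$ leaves $\phi\,W_p(t)$, where
\[
W_p(t)=\frac12-\bar\Phi(t)-\phi(t)\sum_{j=1}^{p-1}\frac{H_{j-1}(t)H_j(t)}{j!}.
\]
We have $W_p(0)=0$. Since $H_j'=jH_{j-1}$ and $(\phi H_{j-1})'=-\phi H_j$, the derivative telescopes:
\[
W_p'=\phi\Big(1+\sum_{j=1}^{p-1}\Big(\frac{H_j^2}{j!}-\frac{H_{j-1}^2}{(j-1)!}\Big)\Big)=\frac{\phi H_{p-1}^2}{(p-1)!}.
\]
So $W_p(t)>0$ for $t>0$. The corresponding tail of $K_0$ is nonnegative. Therefore $\kappa+c_\ell\geq\psi_0\phi W_{\ell-1}(t)>0$. \qed

\section{The threshold}

In this appendix, statements about the data hold with high probability. The constants $c,C>0$ may depend on the fixed parameters and on $T$. Let $Q_q=(P_q(\rho_{il}))_{i,l}$. This matrix is positive semidefinite, has rank at most $N_q$, and satisfies $\E\|Q_q-I\|_F^2\leq n^2/N_q$. Given the inputs, $y$ is centered Gaussian with covariance $\Sigma=\sigma_0^2I+\sum_q\beta_qQ_q$. We use four published results.

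\begin{enumerate}[label=(T\arabic*)]
\item If $n/N_\ell\to\alpha\in(0,\infty)$, the empirical spectral law of $Q_\ell$ tends to $\mu_\alpha$ \cite[Theorem~2]{mis}.
\item Take a centered isotropic vector in $\R^N$ of norm $\sqrt N$ whose one-dimensional marginals have bounded sixth moments. The sample covariance of $n\geq2N$ copies is within $C\sqrt{N/n}$ of $I$ with probability at least $1-1/N$ \cite[Corollary~2]{tikh}. By hypercontractivity \cite{beckner}, this applies to an orthonormal basis of harmonics of fixed degree $q\geq1$. Hence $\|Q_q\|\leq C(1+n/N_q)$; if $n<2N_q$, add points first. If $n/N_q\to\infty$, then $Q_q$ has $N_q$ eigenvalues equal to $(1+o(1))n/N_q$.
\item For $N\leq d$ independent uniform unit vectors in $\R^d$, all singular values of the matrix they form are within $(C\sqrt N+h)/\sqrt d$ of $1$ with probability at least $1-2e^{-ch^2}$ \cite[Theorem~5.58]{versh}. Take a union bound, and split sets larger than $d$ into blocks. Then for every $S\subseteq[n]$,
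\begin{equation}\label{eq:rip}
\big\|(\rho_{il})_{i,l\in S}-I\big\|\leq\big(\sqrt{|S|/d}+|S|/d\big)\log^2d.
\end{equation}
In particular $|\rho_{il}|\leq2d^{-1/2}\log^2d$ for $i\neq l$.
\item Let $V$ be a $C^2$ function of a standard Gaussian vector, with $\|\nabla V\|\leq L_1$ and $\|\nabla^2V\|\leq L_2$. Then $V$ is within $2\sqrt5L_1L_2/\Var V$ in total variation of the normal law with the same mean and variance \cite[Theorem~2.2]{chatterjee}.
\end{enumerate}

We also use an elementary fact. If a symmetric matrix $P$ depends only on the inputs, $\|P\|\leq C$ and $\tr P^2\to\infty$, then
\begin{equation}\label{eq:noise}
\|Py\|^2\geq(\sigma_0^2-o(1))\tr P^2,
\end{equation}
with asymptotic equality when $\sigma_0=1$. To see this, condition on $f^*$, project out the one direction in which $Py$ has a nonzero mean, and apply Chebyshev's inequality.

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:main}.}
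Choose $C_1$ so that $\eta\|\bK\|\leq1$ and Theorem~\ref{th:kernel} applies with $A=n^2$. Put
\[
G=I-\eta\bK\succeq0,\qquad\bar r^\tau=G^\tau y,\qquad e_i^\tau=f^\tau(x_i)-(\bK U^\tau)_i.
\]

\emph{The case $\alpha<\infty$.} By Lemma~\ref{le:track} we may replace $r^\tau$ by $\bar r^\tau$. Also $\|y\|^2/n\to1$, because its variance is $2\E\|\Sigma\|_F^2/n^2=o(1)$. Note that $\lambda_*=\kappa+c_\ell(1+\sqrt\alpha)^2$ has the sign of $\alpha_*-\alpha$.

For (a), fix $\varepsilon>0$ and let $\Pi$ project onto the eigenvectors of $\bK$ with eigenvalue below $\lambda_*-\varepsilon$. By Lemma~\ref{le:spec}, $\Pi$ has rank $o(n)$, and $\tr(\Pi\Sigma)\leq C\tr(\Pi(\bK+CI))=o(n)$. So $\|\Pi y\|^2=o(n)$. Since $\|G^\tau\|\leq C$,
\[
\|\bar r^\tau\|^2\leq e^{-2(\lambda_*-\varepsilon)\eta\tau}\|y\|^2+o(n)\qquad\text{for all }\tau\leq T/\eta.
\]
Letting $\varepsilon\to0$ proves (a).

If $\alpha>0$ and $\tau=\lfloor T/\eta\rfloor$, Lemma~\ref{le:spec} gives
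\[
\frac1n\tr G^{2\tau}\longrightarrow\int e^{-2T(\kappa+c_\ell\lambda)}\mu_\alpha(d\lambda).
\]
With \eqref{eq:noise} this proves (c). If $\alpha>\alpha_*$, then $\kappa+c_\ell\lambda<0$ on a set of positive $\mu_\alpha$-measure. The integral then tends to infinity with $T$, and \eqref{eq:noise} proves (b).

\emph{The case $\alpha=\infty$.} Put $\alpha_d=n/N_\ell$ and $\Lambda=|c_\ell|\alpha_d/2$. In \eqref{eq:decomp} below, all terms after $\hat c_\ell Q_\ell$ have norm $o(\alpha_d)$ by (T2). Hence $\bK\succeq-3\Lambda I$. Intersect the range of $Q_\ell$ with the kernels of $Q_0,\dots,Q_{\ell-1}$. The result has dimension at least $N_\ell/2$, and on its unit vectors the quadratic form of $\bK$ is at most $-\Lambda$. Let $\Pi$ now project onto the eigenvectors with eigenvalue at most $-\Lambda$. It has rank at least $N_\ell/2$, so \eqref{eq:noise} gives $\|\Pi y\|\geq c\sqrt{n/\alpha_d}$.

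Let $\tau_1=\lceil2\log\alpha_d/(\eta\Lambda)\rceil$, so that $\eta\tau_1\to0$. Suppose that $\Lcal^\tau\leq L_0$ for all $\tau\leq\tau_1$. Then \eqref{eq:lin}, with $\pi_i\leq1$, gives $\|e^\tau\|=O(\sqrt n\log\alpha_d/\alpha_d)$ for these $\tau$. The vector $v^\tau=r^\tau+e^\tau=y-\bK U^\tau$ satisfies $v^{\tau+1}=Gv^\tau-(G-I)e^\tau$. On the range of $\Pi$, therefore,
\[
\Pi v^{\tau_1}=G^{\tau_1}\Big(\Pi y-\sum_{a<\tau_1}G^{-a-1}(G-I)\Pi e^a\Big).
\]
On that range $\sum_a\|G^{-a-1}(G-I)\|\leq3$, and $G^{\tau_1}\succeq(1+\eta\Lambda)^{\tau_1}I\succeq\alpha_dI$. So $\|v^{\tau_1}\|\geq c\sqrt{n\alpha_d}$. This contradicts $\|v^{\tau_1}\|\leq\sqrt{L_0n}+\|e^{\tau_1}\|$ and proves (b). \qed

\begin{lemma}[Spectrum]\label{le:spec}
Let $\alpha<\infty$. Then $\bK\succeq-CI$ and $\Sigma\preceq C(\bK+CI)$. For every $\varepsilon>0$, only $o(n)$ eigenvalues of $\bK$ are below $\lambda_*-\varepsilon$. If $\alpha>0$, the spectral law of $\bK$ tends to the law of $\kappa+c_\ell\lambda$ with $\lambda\sim\mu_\alpha$.
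\end{lemma}

\begin{proof}
Take $L=2q_0+\ell$. Replacing $K$ by its Taylor polynomial of degree $L$ off the diagonal changes $\bK$ by at most $Cn\max_{i\neq l}|\rho_{il}|^{L+1}=o(1)$ in norm. The monomial $\rho^p$ is a convex combination of $P_p,P_{p-2},\dots$, with weight $1-O(1/d)$ on $P_p$ and weight $\E(x_1\cdot x_2)^p$ on $P_0$. So the Taylor polynomial is $\sum_{q\leq L}\hat c_qP_q$, where
\begin{equation}\label{eq:chat}
\hat c_q=c_q+O(1/d),\qquad\hat c_0=c_0+c_2/d+O(d^{-2})>0.
\end{equation}
The diagonal of $\bK$ is $K(1)$. Thus for every $\alpha\leq\infty$, in operator norm,
\begin{equation}\label{eq:decomp}
\bK=\sum_{q<\ell}\hat c_qQ_q+\hat c_\ell Q_\ell+\kappa I+\sum_{\ell<q\leq L}\hat c_q(Q_q-I)+o(1).
\end{equation}
The first sum is positive semidefinite, and its coefficients with $q\geq1$ are bounded below. For $\alpha<\infty$, every $Q_q$ with $q\geq\ell$ has bounded norm by (T2). This gives the two matrix inequalities.

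The last sum has squared Frobenius norm $o(n)$. By (T1), the spectral law of the terms after the first sum therefore tends to that of $\kappa+c_\ell\lambda$. For $\alpha=0$ this holds with $\lambda=1$, because $\|Q_\ell-I\|_F^2=o(n)$. The limit is supported in $[\lambda_*,\infty)$, and adding the first sum can only raise eigenvalues. If $\alpha>0$, that sum has rank $o(n)$ and does not affect the limit.
\end{proof}

\begin{lemma}[Tracking]\label{le:track}
Let $\alpha<\infty$ and $\varepsilon_0=10^{-4}$. Then $\|r^\tau-\bar r^\tau\|\leq d^{-\varepsilon_0/4}\sqrt n$ for all $\tau\leq T/\eta$.
\end{lemma}

\begin{proof}
We first show that for all $\tau\leq T/\eta$,
\begin{equation}\label{eq:ref}
\|\bar r^\tau\|\leq C\sqrt n,\qquad\|\bar r^\tau\|_\infty\leq\log d,\qquad\langle y,\bar r^\tau\rangle\geq cn.
\end{equation}
The first bound follows from $\|G^\tau\|\leq C$. For the second, $G$ commutes with $\bK$, so the covariance of $\bar r^\tau$ is at most $C(\bK+CI)$. Its coordinates are thus Gaussian with bounded variance. Take a union bound over a grid of times $\eta\tau$ with spacing about $\max(\eta,n^{-2})$; steps between grid points change $\bar r^\tau$ by $o(1)$. For the third, $\bK+CI\succeq0$ has trace $O(n)$, so at least $n/2$ eigenvalues of $\bK$ are at most a constant. On their span $G^\tau\succeq cI$, and by \eqref{eq:noise} the projection of $y$ onto it has squared norm at least $cn$.

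Put $\delta^\tau=r^\tau-\bar r^\tau$. From $r^\tau=y-\bK U^\tau-e^\tau$ and $U^{\tau+1}=U^\tau+\eta r^\tau$ we get
\begin{equation}\label{eq:duh}
\delta^\tau=-e^\tau+\sum_{a<\tau}\eta\bK G^{\tau-1-a}e^a.
\end{equation}
We argue by induction, and assume the claim for all steps before $\tau$. Then $\sum_{a<\tau}\|u^a\|_1\leq Cn\leq A$, so \eqref{eq:lin} applies.

For $a<\tau$, the vector $v=(U^\tau-U^a)/(\eta(\tau-a))$ is an average of earlier residuals. By \eqref{eq:ref}, $\|v\|\leq C\sqrt n$ and $\|v\|_1\log d\geq\langle y,v\rangle\geq cn/2$. So $v$ is flat in the sense of Lemma~\ref{le:anti}.

Let $\Delta_i=\eta\sum_{a<\tau}|\delta_i^a|$. Since $|u_i^a|\leq\eta\log d+\eta|\delta_i^a|$, the sum in \eqref{eq:lin} is at most
\[
\Delta_i+\eta\log d\sum_{a<\tau}\pi_i(U^\tau-U^a,4R_i^\tau+1).
\]
If $\Delta_i>\log d$, the second term is at most $T\Delta_i$. Otherwise $4R_i^\tau+1\leq d^{\varepsilon_0/2}$. By Lemma~\ref{le:anti}, each $\pi_i$ with $\eta(\tau-a)\geq d^{-\varepsilon_0/2}$ is then at most $d^{-\varepsilon_0}$, so the second term is at most $(d^{-\varepsilon_0/2}+Td^{-\varepsilon_0})\log d$. In both cases $|e_i^\tau|\leq d^{-\varepsilon_0/3}+C\Delta_i$. By Cauchy--Schwarz,
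\[
\|e^\tau\|^2\leq2nd^{-2\varepsilon_0/3}+C\eta\sum_{a<\tau}\|\delta^a\|^2,
\]
and the same holds at earlier steps.

Along an eigenvector of $\bK$ with eigenvalue $\lambda$, \eqref{eq:duh} is a convolution in time, and $\sum_{b\leq T/\eta}|\eta\lambda(1-\eta\lambda)^b|\leq C$. Young's inequality gives $\sum_{a<\tau}\|\delta^a\|^2\leq C\sum_{a<\tau}\|e^a\|^2$. Gronwall's lemma now yields $\|e^a\|\leq Cd^{-\varepsilon_0/3}\sqrt n$ for all $a\leq\tau$.

Finally, $\|\eta\bK G^b\|\leq\min(Cn\eta,\frac1{b+1})+C\eta$, and these bounds sum to at most $C\log n$ over $b\leq T/\eta$. So \eqref{eq:duh} gives $\|\delta^\tau\|\leq Cd^{-\varepsilon_0/3}\sqrt n\log n$, which closes the induction.
\end{proof}

The last lemma must hold for all $v$ at once, because the residuals depend on the data in a way we do not control.

\begin{lemma}[Anti-concentration]\label{le:anti}
Call $v\in\R^n$ \emph{flat} if $\|v\|^2\leq n\log d$ and $\|v\|_1\geq n/\log^2d$. With high probability over the inputs, $\pi_i(v,d^{\varepsilon_0})\leq d^{-\varepsilon_0}$ for all $i$ and all flat $v$.
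\end{lemma}

\begin{proof}
We use two properties of the inputs. One is \eqref{eq:rip}. The other is that, for each $i$, at most $nd^{-0.0004}$ indices $l$ have $|\rho_{il}|<d^{-0.5005}$; this follows from Hoeffding's inequality. Fix such inputs, an index $i$ and a flat $v$. Put
\[
\tilde v_l=\rho_{il}v_l,\qquad V=\sum_{l\neq i}\tilde v_l\one[\theta\cdot x_l>t].
\]
By Cauchy--Schwarz, at least $n/(4\log^5d)$ coordinates have $|v_l|\geq1/(2\log^2d)$. So there is a set $\Omega\not\ni i$ of at least $n/\log^6d$ indices with $|v_l|\leq d^{0.1}$ and $|\tilde v_l|\geq d^{-0.501}$.

\emph{Step 1: leave about $d^{1.01}$ indicators undecided.} Let $b=d^{1.01}/n=o(1)$. Write $\theta=tx_i+\sqrt{1-b^2}\,g'+bg$, where $g,g'$ are independent standard Gaussians in $x_i^\perp$. The $l$-th indicator is $\one[g\cdot x_l>h_l]$, with
\[
h_l=\big(t-t\rho_{il}-\sqrt{1-b^2}\,g'\cdot x_l\big)/b.
\]
The density of $h_l$ is at most $Cb$ everywhere and at least $cb$ on $[-1,1]$. On $[-1,1]^2$, the joint density of two different $h_l$ is within a factor $1+O(d^{-0.4})$ of the product of their densities.

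Let $S=\{l\neq i:|h_l|\leq\log d\}$. By Markov's and Chebyshev's inequalities, with probability $1-O(d^{-0.0004})$,
\[
|S|\leq d^{1.0105},\qquad\sum_{l\in S}v_l^2\leq d^{1.0105},\qquad\#\{l\in\Omega:|h_l|\leq1\}\geq\frac{cd^{1.01}}{\log^6d}.
\]
Condition on such a $g'$. Replace each indicator with $l\notin S$ by $\one[h_l<0]$. This changes $V$ with probability at most $ne^{-(\log d)^2/2}$.

\emph{Step 2: remove the large coefficients.} The set $S_1=\{l\in S:|v_l|>d^{0.1}\}$ has at most $d^{0.8105}$ elements. Condition also on $g\cdot x_l$ for $l\in S_1$. For $l\in S_2=S\setminus S_1$, let $\tilde x_l$ be the component of $x_l$ orthogonal to $x_i$ and to all $x_{l'}$ with $l'\in S_1$.

Apply \eqref{eq:rip} to $S_1\cup\{i,l,l'\}$ and take a Schur complement. This shows that the Gram matrix of any two $\tilde x_l,\tilde x_{l'}$ is within $d^{-0.09}$ of the identity. In particular the shifts $g\cdot(x_l-\tilde x_l)$, which the conditioning fixes, have variance at most $d^{-0.09}$. Outside an event of superpolynomially small probability they are all at most $1$ in absolute value. Now
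\[
V=\text{const}+\sum_{l\in S_2}\tilde v_l\one[Z_l>h_l'],\qquad Z_l=g\cdot\tilde x_l/\|\tilde x_l\|,
\]
where $|h_l'|\leq3$ whenever $|h_l|\leq1$. Let $\Gamma$ be the correlation matrix of the $Z_l$. For indices in $S_2$ we have
\begin{gather*}
\|\Gamma\|\leq d^{0.011},\qquad|\Gamma_{ll'}|\leq2d^{-0.09}\quad(l\neq l'),\qquad\max_l|\tilde v_l|\leq d^{-0.39},\\
\sum_l\tilde v_l^2\leq d^{0.011},\qquad\sum_{l:\,|h_l'|\leq3}\tilde v_l^2\geq d^{0.007}.
\end{gather*}

\emph{Step 3: a central limit theorem.} Let $\varphi_l$ be square-integrable functions, and let $\hat\varphi_p$ be the vector of their $p$-th normalized Hermite coefficients. With $\Gamma^{\circ p}$ the entrywise power,
\[
\Var\sum_l\varphi_l(Z_l)=\sum_{p\geq1}\hat\varphi_p^\top\Gamma^{\circ p}\hat\varphi_p\leq\|\Gamma\|\sum_l\Var\varphi_l(Z_l),
\]
where we used Schur's inequality $\|\Gamma^{\circ p}\|\leq\|\Gamma\|$. For $p\geq3$, the off-diagonal absolute row sums of $\Gamma^{\circ p}$ are at most $2d^{-0.09}(\Gamma^2)_{ll}\leq2d^{-0.09}\|\Gamma\|=o(1)$. The third and fourth coefficients of $\one[Z>h]$ are proportional to $\phi(h)H_2(h)$ and $\phi(h)H_3(h)$, which never vanish together. Hence $\Var V\geq cd^{0.007}$.

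Obtain $\widetilde V$ from $V$ by replacing each step by a smooth step of width $d^{-0.03}$. Then $\Var(V-\widetilde V)\leq Cd^{0.022-0.03}\leq1$, and so $\Var\widetilde V\geq cd^{0.007}$. As a function of the remaining Gaussian coordinates,
\[
\|\nabla\widetilde V\|\leq Cd^{0.011+0.03},\qquad\|\nabla^2\widetilde V\|\leq Cd^{0.011-0.39+0.06}.
\]
By (T4), $\widetilde V$ is within $d^{-0.2}$ of a normal law in total variation. By Chebyshev's inequality, $V-\widetilde V$ is within $d^{0.001}$ of its mean except with probability $d^{-0.002}$. The conditional probability that $|V|\leq d^{0.001}$ is therefore at most
\[
d^{-0.002}+d^{-0.2}+Cd^{0.001-0.0035}.
\]
Adding the probabilities of the events discarded in Steps 1 and 2 gives a total below $d^{-\varepsilon_0}$.
\end{proof}

\section{One-pass SGD}

\noindent\textbf{Proof of Theorem~\ref{th:online}.}
Let $\mathcal K$ be the integral operator of $K(x\cdot x')$ on the sphere, and let $\lambda_q$ be its eigenvalue in degree $q$. Then $K=\sum_q\lambda_qN_qP_q$ in $L^2$. The Taylor remainder of $K$ after degree $p+4$ has $L^2$ norm $O(d^{-(p+5)/2})$. Together with the expansion \eqref{eq:chat}, this gives
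\[
c/d\leq\lambda_0\leq C,\qquad\lambda_qN_q\to c_q\quad(1\leq q\leq p),\qquad\sum_{q>p}\lambda_q^2N_q=O(d^{-p-1}).
\]
In particular $\lambda_q=O(d^{-p-1})$ uniformly for $q>p$. Hence $\|(I-\eta\mathcal K)^a\|\leq C$ for $a\leq n$. Moreover $(1-\eta\lambda_q)^n$ tends to $0$ for $q<p$, to $e^{-c_pT}$ for $q=p$, and uniformly to $1$ for $q>p$.

\emph{The kernel recursion.} Start from $g_0=0$ and define
\[
\bar u_a=\eta(y_a-g_{a-1}(x_a)),\qquad g_a(x)=g_{a-1}(x)+\bar u_aK(x_a\cdot x).
\]
The error $\Delta_a=g_a-f^*$ equals $(I-\eta\mathcal K)\Delta_{a-1}$ plus a martingale difference. Let $M=\max_{a\leq n}\E\|\Delta_a\|^2$, which is finite. The degree-$q$ part of each martingale difference has expected squared norm at most $\eta^2(M+1)\lambda_q^2N_q$. Therefore
\[
\E\|\Delta_a-(I-\eta\mathcal K)^a\Delta_0\|^2\leq\eta^2(M+1)\sum_q\lambda_q^2N_q\sum_{b<n}(1-\eta\lambda_q)^{2b}\leq C\eta(M+1).
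\]
Here we bounded the inner sum by $1/(\eta\lambda_q)$ for $q<p$ and by $Cn$ for $q\geq p$. Since $\eta\to0$, it follows that $M\leq C$, and then that
\[
\E\big\|g_n-f^*_{<p}-(1-e^{-c_pT})f_p^*\big\|^2\to0.
\]

\emph{The network.} Apply Theorem~\ref{th:kernel} to $x_1,\dots,x_n,x$ with $A=n^4$. The separation condition holds with high probability. Each point is evaluated before it has been trained on, so the sum in \eqref{eq:lin} is zero.

Let $u_a$ be the coefficient that the network uses at $x_a$, and let $\mathbf L$ be the strictly lower triangular part of the kernel matrix of $x_1,\dots,x_n$. As long as the coefficients used so far have absolute sum at most $A$,
\[
u=\bar u-\eta(I+\eta\mathbf L)^{-1}e\qquad\text{with }\|e\|_\infty\leq1/A.
\]
The entries below the diagonal in column $b$ of $(I+\eta\mathbf L)^{-1}$ are the coefficients of the kernel recursion run with zero labels from the bounded function $x\mapsto K(x_b\cdot x)$. By the estimate above they have bounded second moments, and so do the $\bar u_a$. With high probability, the absolute values of the entries of the inverse thus sum to at most $n^3$, and $\|\bar u\|_1\leq n^2$.

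By induction on the step, the budget $A$ is never exceeded and $\|u-\bar u\|_1\leq1/n$. Applying \eqref{eq:lin} at $x$ gives $f^n(x)-g_n(x)\to0$ in probability. \qed

\end{document}
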